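# A Rate–Distortion Theorem for Cross-Entropy Loss under Test-time Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

The conflict graph of a training set gives the least adversarial loss of any classifier, however large. We determine the least adversarial training loss of a classifier with a given number of bits. The result covers two-class, high-dimensional mixtures of weakly dependent sources over any finite alphabet. It applies to every adversary whose conflicts are decided by an additive cost, including all $\ell_p$ attacks. The answer is the smallest graph entropy of a *compressed conflict graph*, whose vertices are lossy descriptions of examples and whose edges are set by optimal transport. It follows that no architecture does asymptotically better than compressing each example separately and comparing the compressed examples in pairs. The convex envelope of the same function gives the exact trade-off between robust loss and the information that training reveals about the data. For independent identically distributed features the formula is single-letter, and for bit-flip attacks on uniform bits we solve it in closed form.

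## 1. Introduction

Bhagoji, Cullina, Sehwag and Mittal (2021) showed how to compute the least adversarial cross-entropy loss on a training set. Two examples with different labels conflict if the adversary can move them to the same point. The least loss is the graph entropy (Körner, 1973) of the graph of conflicts.

Their experiments expose two gaps. Trained networks stay above the bound at large budgets. Also, in high dimension, the bound is zero at many budgets where the population loss is large, because sampled points are far apart. At those budgets, low training loss requires storing information about individual examples, and the conflict graph puts no price on this storage. The law of robustness of Bubeck and Sellke (2021) shows that there is a price, but gives only an order-of-magnitude bound on it. We ask for the whole curve:

*How low can the adversarial training loss of a $B$-bit model be, whatever its architecture?*

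One way to build a model is to store a lossy summary of each example. A summary leaves a posterior distribution for its example. Two summarized examples can be robustly separated if transporting one posterior to the other costs more than the adversary can afford. This defines a conflict graph on summaries, which loses edges as the summaries improve.

Our main theorem is that this construction is optimal. The difficulty is that a general model is fitted to both classes at once, so its descriptions of them may be correlated in a helpful way. We remove the correlation by reading the coordinates of one class from left to right and those of the other from right to left. This extracts from any classifier a system of independent summaries with essentially the same size and loss.

### 1.1 Summary of Contributions

**Optimal loss at every model size.** Theorem 1 gives lower and upper bounds for every additive adversary and every continuous monotone loss. They match for weakly dependent features, with any number of mixture components that is small compared with the sample size. Theorem 2 gives the exact limit for stationary sources, including mixing hidden Markov models.

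**Optimal loss at every level of memorization.** Theorem 1 also treats randomized training algorithms with models of unlimited size, under a bound on the mutual information between model and data.

**Explicit consequences.** Theorem 3 gives the loss curve for bit-flip attacks. A second example shows that compressing both classes can be exponentially cheaper than compressing one, which is the strategy known from similarity search.

## 2. Lower Bounds on the Loss of Models of Bounded Size

### 2.1 Problem formulation

Examples lie in $\mathcal A^d$ for a finite alphabet $\mathcal A$, and labels are $\pm1$. Information is measured in nats. We write KL for relative entropy and TV for total variation distance.

**Test-time adversary.** The adversary may replace $(x,y)$ by any point of a nonempty set $N(x,y)$. A positive example $x$ and a negative example $x'$ *conflict* if their sets meet. We call the adversary *additive* if, for some costs $c_k:\mathcal A^2\to[0,1]$ and threshold $D$, they conflict exactly when
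$$c(x,x'):=\frac1d\sum_{k=1}^d c_k(x_k,x'_k)\le D .$$
For $\mathcal A\subset[0,1]$, the $\ell_p$ ball of radius $\epsilon$ in $\mathbb R^d$, $1\le p<\infty$, has $c_k(a,a')=|a-a'|^p$ and $D=(2\epsilon)^p/d$. The $\ell_\infty$ ball has $c_k=\mathbf 1\{|a-a'|>2\epsilon\}$ and $D=0$. Substituting up to $\epsilon$ letters gives $c_k=\mathbf 1\{a\ne a'\}$ and $D=2\epsilon/d$.

**Data.** There are $J$ mixture components $P_1,\dots,P_J$ on $\mathcal A^d$, each with a label. The training set $S$ consists of independent examples $X_i\sim P_{j(i)}$, $i=1,\dots,n$, with the corresponding labels $y_i$. The assignment $j(\cdot)$ is fixed, and a fraction $\pi_j>0$ of the examples come from $P_j$.

We assume concentration within components. There is a positive function $\kappa$ such that, whenever changing one coordinate changes $F$ by at most 1,
$$P_j\big(|F-\mathbb EF|>\xi d\big)\le 2e^{-\kappa(\xi)d}\qquad\text{for all } j \text{ and } \xi>0. \tag{1}$$
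This holds for product distributions (McDiarmid, 1989) and for uniformly mixing Markov and hidden Markov chains (Marton, 1996; Paulin, 2015).

Let $p_{j,k}$ be the $k$th marginal of $P_j$, and let $p_j^\otimes=\bigotimes_kp_{j,k}$. We measure dependence within components by
$$\gamma=\frac1d\sum_j\pi_j\,\mathrm{KL}(P_j\|p_j^\otimes).$$
It is zero for mixtures of product distributions. For stationary sources, grouping letters into long blocks makes its effect vanish (Section 2.4).

**Loss functions.** A soft classifier $h$ outputs a distribution on labels. Put
$$q_h(x,y)=\inf_{\tilde x\in N(x,y)}h(\tilde x)_y,\qquad L_S(h)=\frac1n\sum_i\ell\big(q_h(X_i,y_i)\big).$$
Here $\ell:[0,1]\to[0,\infty]$ is nonincreasing, is finite and continuous on $(0,1]$, and has $\ell(1)=0$. Cross-entropy is $\ell(q)=-\ln q$, and the randomized 0–1 loss is $\ell(q)=1-q$. If $x$ and $x'$ conflict, evaluating $h$ at a common perturbation gives
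$$q_h(x,1)+q_h(x',-1)\le1. \tag{2}$$

**Problem statement.** We want to determine
$$L_{\rm size}(R)=\inf_{\ln|\mathcal H|\le Rnd}\ \mathbb E\min_{h\in\mathcal H}L_S(h),\qquad L_{\rm info}(R)=\inf_{I(S;h)\le Rnd}\mathbb E\,L_S(h).$$
The first infimum is over families of classifiers chosen before seeing $S$. An architecture whose parameters occupy $B$ bits is such a family, with $R=B\ln2/(nd)$. The second infimum is over randomized training algorithms.

All limits are along sequences of instances with $\mathcal A$, $\ell$ and $\kappa$ fixed, and
$$d\to\infty,\qquad J=o(n),\qquad \ln n=o(d).$$
The components, costs and threshold may vary along the sequence.

### 2.2 The optimal loss as a graph entropy program

For distributions $b,b'$ on $\mathcal A$, let $W_k(b,b')$ be the least expected value of $c_k$ over their couplings. It is 1-Lipschitz in each argument with respect to TV.

**Definition 1.** A *summary* of a distribution $p$ on $\mathcal A$ is a random distribution $\beta$ that takes finitely many values and has $\mathbb E\beta=p$.

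Equivalently, $\beta$ is the posterior of a letter drawn from $p$, given the output of a channel. The mutual information across that channel is $\mathbb E\,\mathrm{KL}(\beta\|p)$.

**Compressed conflict graph.** A *scheme* consists of finitely many vertices. Each vertex $v$ has a component $j(v)$, whose label it inherits, a weight $w_v\ge0$, and a summary $\beta_{v,k}$ of $p_{j(v),k}$ for every $k$. The weights in component $j$ sum to $\pi_j$. Define
$$r_v=\frac1d\sum_k\mathbb E\,\mathrm{KL}(\beta_{v,k}\|p_{j(v),k}),\qquad \delta_{vv'}=\frac1d\sum_k\mathbb E\,W_k(\beta_{v,k},\beta_{v',k}).$$
In $\delta_{vv'}$, the vertex $v$ is positive, $v'$ is negative, and the two summaries are **independent**. The compressed conflict graph joins $v$ and $v'$ when $\delta_{vv'}\le D$. Let
$$\begin{aligned}\Lambda(R,D)=\inf\ &\sum_vw_v\,\ell(q_v)\\ \text{s.t. }&\sum_vw_vr_v\le R,\\ &q_v+q_{v'}\le1\ \text{ whenever }\delta_{vv'}\le D,\end{aligned}\tag{3}$$
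where the infimum is over schemes and numbers $q_v\in[0,1]$. The function $\Lambda$ takes values in $[0,\ell(1/2)]$, is nonincreasing in $R$, and is nondecreasing in $D$.

For a fixed scheme and the cross-entropy loss, minimizing over $q$ is the program of Bhagoji et al. (2021) on the compressed graph. With constant summaries, $\delta_{vv'}$ is the transport cost between the products of marginals. With fully revealing summaries, it is the mean cost between independent examples. Thus $R$ interpolates between population-level and sample-level conflicts.

**Theorem 1 (Optimal loss at a given size).** *For every $\eta>0$, all sufficiently late instances satisfy, for all $R\ge0$,*
$$L_{\rm size}(R)\ \ge\ \Lambda(R+\gamma+\eta,\,D-\eta)-\eta,$$
$$L_{\rm size}(R+\eta)\ \le\ \Lambda(R,\,D+\eta)+\eta .$$
*The same inequalities hold for $L_{\rm info}$, with $\Lambda$ replaced by its lower convex envelope $\breve\Lambda$ in the first argument.*

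We prove the lower bounds next and the upper bounds in Section 3. By monotonicity, it suffices to prove them with constant multiples of $\eta$ in place of $\eta$.

### 2.3 Extracting a scheme from a classifier

**Lemma 1 (Rounding).** *For each $\eta>0$ there are $g_0\in(0,1/2)$, a finite set $G\subset[g_0,1-g_0]$ and a map $\varphi:[0,1]\to G$ such that $\ell(\varphi(q))\le\ell(q)+\eta$, and $q+q'\le1$ implies $\varphi(q)+\varphi(q')\le1$.*

*Proof.* Choose $g_0$ with $\ell(1-g_0)\le\eta/2$, and clip $q$ to $[g_0,1-g_0]$. Clipping is monotone and commutes with $q\mapsto1-q$, so it preserves the constraint. Then round down to a grid containing $g_0$ that is fine enough to raise $\ell$ by at most $\eta/2$. ∎

The next lemma supplies the independence required in (3).

**Lemma 2 (Coupling in opposite orders).** *Let $X\sim\mu$ and $X'\sim\nu$ be independent elements of $\mathcal A^d$. There is a coupling of $\mu$ and $\nu$ under which the mean of $c$ is*
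$$\frac1d\sum_k\mathbb E\,W_k\big(\mathrm{Law}(X_k\mid X_{<k}),\ \mathrm{Law}(X'_k\mid X'_{>k})\big).$$

*Proof.* Let $H_k$ be the law of $(X_{\le k},X'_{>k})$, so that $H_0=\nu$ and $H_d=\mu$. Outside coordinate $k$, both $H_{k-1}$ and $H_k$ have the law of $(X_{<k},X'_{>k})$. Given those coordinates, coordinate $k$ has law $\mathrm{Law}(X'_k\mid X'_{>k})$ under $H_{k-1}$, and law $\mathrm{Law}(X_k\mid X_{<k})$ under $H_k$.

Couple $H_{k-1}$ to $H_k$ by keeping the other coordinates equal and coupling coordinate $k$ optimally. Compose these couplings into a Markov chain $Y^0,\dots,Y^d$. Coordinate $k$ can change only at step $k$, so $c_k(Y^d_k,Y^0_k)=c_k(Y^k_k,Y^{k-1}_k)$. Hence $(Y^d,Y^0)$ is the required coupling. ∎

We will also use the following consequence of $t\ln^2t\le1$ on $[0,1]$. For every distribution $b$ on $\mathcal A$,
$$\sum_ab(a)\ln^2b(a)\le|\mathcal A|. \tag{4}$$

**Lemma 3 (Every classifier yields a scheme).** *Fix $\eta$ and $\varphi$ as in Lemma 1. Let $h$ be a random classifier, jointly distributed with $S$. Let the finite-valued variable $M$ consist of the function $\varphi\circ q_h$ and the levels $g_i=\varphi(q_h(X_i,y_i))$, $i\le n$. Put*
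$$\rho=\frac1{nd}\,\mathrm{KL}\big(\mathrm{Law}(S\mid M)\,\|\,\mathrm{Law}(S)\big).$$
*With probability $1-o(1)$, uniformly over the choice of $h$,*
$$L_S(h)\ge\Lambda(\rho+\gamma+\eta,\,D-\eta)-2\eta .$$

*Proof.* We build a scheme from the value of $M$.

*Step 1: separation.* Create a vertex $v=(j,g)$ for each nonempty set $I_v=\{i:j(i)=j,\ g_i=g\}$. Put
$$w_v=\frac{|I_v|}n,\qquad\mu_v=\frac1{|I_v|}\sum_{i\in I_v}\mathrm{Law}(X_i\mid M).$$
The function $\varphi\circ q_h$ is part of $M$, and it equals $g$ throughout the support of $\mu_v$, taken with the label of $v$.

For $X\sim\mu_v$, define $\beta^\circ_{v,k}=\mathrm{Law}(X_k\mid X_{<k})$ if $v$ is positive, and $\beta^\circ_{v,k}=\mathrm{Law}(X_k\mid X_{>k})$ if $v$ is negative. This is a summary of the marginal $\mu_{v,k}$.

Suppose that $v=(j,g)$ is positive, $v'=(j',g')$ is negative, and $g+g'>1$. By (2) and Lemma 1, $c>D$ on the product of the two supports. Lemma 2 therefore gives
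$$\frac1d\sum_k\mathbb E\,W_k(\beta^\circ_{v,k},\beta^\circ_{v',k})>D, \tag{5}$$
with independent summaries.

*Step 2: rate.* The chain rule, applied in either order, gives
$$\sum_k\mathbb E\,\mathrm{KL}(\beta^\circ_{v,k}\|\mu_{v,k})=\mathrm{KL}\Big(\mu_v\Big\|\bigotimes_k\mu_{v,k}\Big)\le\mathrm{KL}(\mu_v\|p^\otimes_{j(v)}).$$
Let $\Gamma=\sum_i\ln\big(P_{j(i)}(X_i)/p^\otimes_{j(i)}(X_i)\big)$. Relative entropy is convex, and it is superadditive when the reference measure is a product. Hence
$$\begin{aligned}\sum_v|I_v|\,\mathrm{KL}(\mu_v\|p^\otimes_{j(v)})&\le\sum_i\mathrm{KL}\big(\mathrm{Law}(X_i\mid M)\|P_{j(i)}\big)+\mathbb E[\Gamma\mid M]\\&\le nd\rho+\mathbb E[\Gamma\mid M].\end{aligned}$$

We have $\mathbb E\Gamma=nd\gamma$. Each of the $n$ independent terms of $\Gamma$ has second moment $O(d^2)$. This follows from (4) for $\ln p_j^\otimes(X)$, and for $\ln P_j(X)$ from
$$\Pr\big[-\ln P_j(X)>d\ln|\mathcal A|+t\big]\le e^{-t}.$$
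Thus $\mathbb E[\Gamma\mid M]$ has variance $O(nd^2)$. By Chebyshev's inequality, with probability $1-o(1)$,
$$\sum_v\frac{w_v}d\sum_k\mathbb E\,\mathrm{KL}(\beta^\circ_{v,k}\|\mu_{v,k})\le\rho+\gamma+\eta. \tag{6}$$

*Step 3: the marginals are almost correct.* Put $e_v=d^{-1}\sum_k\mathrm{TV}(\mu_{v,k},p_{j(v),k})$. For a sequence $E=(E_1,\dots,E_d)$ of subsets of $\mathcal A$, define
$$F_{j,E}(x)=\sum_k\big(\mathbf 1\{x_k\in E_k\}-p_{j,k}(E_k)\big).$$
Then $de_v=\max_E\mathbb E_{\mu_v}F_{j(v),E}$. Consequently $\sum_vw_ve_v\le\mathbb E[\Xi\mid M]$, where
$$\Xi=\max\ \frac1{nd}\sum_iF_{j(i),\,E(j(i),u_i)}(X_i)\in[0,1].$$
The maximum is over all $u\in G^n$ and all choices of one sequence $E(j,g)$ for each pair $(j,g)$. There are $|G|^n2^{|\mathcal A|dJ|G|}=e^{o(nd)}$ choices.

Fix a choice and $\xi>0$. The terms of the sum are independent, have mean zero, and are at most $d$. The sum can exceed $2\xi nd$ only if at least $\xi n$ terms exceed $\xi d$. By (1), this has probability at most $4^ne^{-\kappa(\xi)\xi nd}$. A union bound gives $\mathbb E\Xi\to0$. By Markov's inequality, with probability $1-o(1)$, the vertices with $e_v>\eta/2$ have total weight $o(1)$. Call these vertices exceptional.

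*Step 4: a feasible point.* Let $K_{v,k}$ be the transition matrix of a maximal coupling from $\mu_{v,k}$ to $p_{j(v),k}$. Then $\beta_{v,k}=\beta^\circ_{v,k}K_{v,k}$ is a summary of $p_{j(v),k}$. By data processing and (6), this scheme has $\sum_vw_vr_v\le\rho+\gamma+\eta$. Also,
$$\mathbb E\,\mathrm{TV}(\beta_{v,k},\beta^\circ_{v,k})\le\sum_a\mu_{v,k}(a)\big(1-K_{v,k}(a,a)\big)=\mathrm{TV}(\mu_{v,k},p_{j(v),k}).$$
So (5) gives $\delta_{vv'}>D-e_v-e_{v'}$ whenever $g+g'>1$.

Set $q_v=g_0$ at exceptional vertices, and $q_v=g$ at all other vertices $v=(j,g)$. If opposite-label vertices have $q_v+q_{v'}>1$, then neither is exceptional, and hence $\delta_{vv'}>D-\eta$. Thus $q$ is feasible at threshold $D-\eta$. Its objective is at most
$$\frac1n\sum_i\ell(g_i)+o(1)\,\ell(g_0)\le L_S(h)+2\eta.\qquad∎$$

*Proof of the lower bounds in Theorem 1.* Let $h$ minimize $L_S$ over a family of size at most $e^{Rnd}$, with ties broken deterministically. Then $M$ is a function of $S$ with at most $e^{Rnd}|G|^n$ values, and the observed value has probability $e^{-nd\rho}$. Therefore
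$$\Pr[\rho>R+\eta]\le|G|^ne^{-\eta nd}\to0.$$
Since $\Lambda$ is bounded and the loss is nonnegative, Lemma 3 gives $\mathbb EL_S(h)\ge\Lambda(R+\gamma+2\eta,D-\eta)-3\eta$.

If instead $I(S;h)\le Rnd$, then $\mathbb E\rho=I(S;M)/(nd)\le R+(\ln|G|)/d$. The function $\breve\Lambda$ is convex and nonincreasing in its first argument. Lemma 3 and Jensen's inequality give
$$\mathbb EL_S(h)\ge\mathbb E\,\breve\Lambda(\rho+\gamma+\eta,D-\eta)-3\eta\ge\breve\Lambda(R+\gamma+2\eta,D-\eta)-3\eta.\qquad∎$$

### 2.4 Stationary Case

Now fix $J$, $D$ and a cost common to all coordinates. Let the fractions $\pi_j$ converge to positive limits, and use these limits in the definitions below. Let each $P_j$ be the law of the first $d$ letters of a fixed stationary process satisfying (1). Write $\bar D_{jj'}$ for the mean cost between independent letters of a positive component $j$ and a negative component $j'$.

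Define $\Lambda_m$ by program (3), with two changes:

- Letters are replaced by blocks of $m$ letters, with cost and relative entropy measured per letter.
- The average over $k$ is replaced by an arbitrary weighted average over a finite index set, shared by all vertices. This is the usual time sharing.

The function $\Lambda_m$ depends on neither $n$ nor $d$. Let $H_j(m)$ be the entropy of $m$ consecutive letters of component $j$, let $\bar H_j$ be its entropy rate, and put $\gamma_m=\sum_j\pi_j(H_j(m)/m-\bar H_j)$. Then $\gamma_m\to0$.

**Theorem 2 (Exact limit).** *Let $R>0$, and suppose that $D$ differs from every $\bar D_{jj'}$. Then $L_{\rm size}(R)$ converges, and for every $m$,*
$$\Lambda_m(R+\gamma_m,D)\le\lim L_{\rm size}(R)\le\Lambda_m(R,D).$$
*Both bounds tend to the limit as $m\to\infty$. If each component has i.i.d. letters, the limit is $\Lambda_1(R,D)$.*

The excluded thresholds are those at which the conflict graph of the sample itself changes abruptly. The proof is in Appendix A.

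## 3. Attaining the Lower Bound

### 3.1 Overview of the construction

Each example is assigned a vertex of the scheme, and its coordinates are passed through that vertex's channels. For each pair of examples whose vertices are not adjacent, transport duality provides an additive test that separates them. The tests depend only on the summaries, so they need no further storage. A random codebook then stores the summaries at their information rate.

### 3.2 Proof of optimality

*Proof of the upper bounds in Theorem 1.* Choose a scheme and $q$ feasible for $\Lambda(R,D+\eta)$, with objective within $\eta$ of the infimum. Round $q$ by Lemma 1, so that $\ell(q_v)\le\ell(g_0)$ for all $v$. This costs at most another $\eta$. All estimates below are uniform over the scheme and $R$.

*Summaries.* Independently of $S$ and of each other, assign the examples to vertices: example $i$ goes to a vertex $v(i)=v$ of its component with probability $w_v/\pi_{j(i)}$. Given these vertices and $S$, draw distributions $B_{ik}$ independently, with
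$$\Pr[B_{ik}=b]=\Pr[\beta_{v(i),k}=b]\,\frac{b(X_{ik})}{p_{j(i),k}(X_{ik})}.$$
Given the vertices alone, $B_{ik}$ is distributed as $\beta_{v(i),k}$, and the conditional law of $X_{ik}$ given $B_{ik}$ is $B_{ik}$. Let $Z$ be the list of all $v(i)$ and $B_{ik}$.

*Tests.* By linear programming duality, for each $(k,b,b')$ we can fix functions $f,f'$ with
$$f(a)+f'(a')\le c_k(a,a'),\qquad\mathbb E_bf+\mathbb E_{b'}f'=W_k(b,b').$$
Replacing each function in turn by the largest one the constraint allows, we may assume that both have oscillation at most 1.

Call a positive example $i$ and a negative example $i'$ *separated* if $\delta_{v(i)v(i')}>D+\eta$. For such a pair, let $f_k,f'_k$ be the functions for $(k,B_{ik},B_{i'k})$, and put
$$F_{ii'}(x)=\sum_k\big(f_k(x_k)-\mathbb E_{B_{ik}}f_k\big),\qquad F'_{ii'}(x')=\sum_k\big(f'_k(x'_k)-\mathbb E_{B_{i'k}}f'_k\big),$$
and $T_{ii'}=\sum_kW_k(B_{ik},B_{i'k})$. For all $x$ and $x'$,
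$$d\,c(x,x')\ge F_{ii'}(x)+F'_{ii'}(x')+T_{ii'}. \tag{7}$$

Condition on the vertices. The variables $F_{ii'}(X_i)$, $F'_{ii'}(X_{i'})$ and $T_{ii'}$ have means $0$, $0$ and $d\delta_{v(i)v(i')}$. Each is a sum over $k$ of a function of $(X_{ik},B_{ik},X_{i'k},B_{i'k})$ with values in $[-1,1]$.

Apply Hoeffding's inequality given $(X_i,X_{i'})$. Then apply (1) to the conditional mean, first in $X_i$ and then in $X_{i'}$. Each sum is within $\eta d/3$ of its mean, except with probability $e^{-\Omega(d)}$. Since $\ln n=o(d)$, this holds for all separated pairs at once with probability $1-o(1)$. Call this event $\mathcal E$.

*Classifier.* For each positive $i$, let
$$A_i=\{x:\ F_{ii'}(x)\ge-\eta d/3\ \text{ for every } i' \text{ separated from } i\}.$$
Following the construction in Lemma 1 of Bhagoji et al. (2021), define
$$h_Z(\tilde x)_1=\max\{q_{v(i)}:\ i\text{ positive},\ \tilde x\in N(x,1)\text{ for some }x\in A_i\},$$
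where the empty maximum is 0. This classifier depends only on $Z$.

Suppose that $\mathcal E$ holds. Each positive $X_i$ lies in $A_i$, so $q_{h_Z}(X_i,1)\ge q_{v(i)}$. By (7), a negative $X_{i'}$ conflicts with no point of $A_i$ if $i$ and $i'$ are separated. For every other positive $i$, feasibility gives $q_{v(i)}\le1-q_{v(i')}$. Hence $q_{h_Z}(X_{i'},-1)\ge q_{v(i')}$.

It follows that $L_S(h_Z)\le n^{-1}\sum_i\ell(q_{v(i)})$ on $\mathcal E$. This is an average of bounded independent terms, so with probability $1-o(1)$,
$$L_S(h_Z)\le\Lambda(R,D+\eta)+3\eta. \tag{8}$$

*Codebook.* Let $Q$ be the law on lists in which the vertices are drawn as above and the $B_{ik}$ are then independent copies of $\beta_{v(i),k}$. We have
$$\ln\frac{\Pr[Z\mid S]}{Q(Z)}=\sum_{i,k}\ln\frac{B_{ik}(X_{ik})}{p_{j(i),k}(X_{ik})}.$$
This has mean $nd\sum_vw_vr_v\le Rnd$. By (4) and independence across examples, its variance is $O(nd^2)$.

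Call a list *good for $S$* if it satisfies (8) and this log-ratio is at most $(R+\eta/2)nd$. Then $Z$ is good with probability $1-o(1)$. So, with probability $1-o(1)$ over $S$, the good lists have conditional probability at least $1/2$. Their $Q$-measure is then at least $\frac12e^{-(R+\eta/2)nd}$.

Draw $\lfloor e^{(R+\eta)nd}\rfloor-1$ lists independently from $Q$. With probability $1-o(1)$ over the lists and $S$, one of them is good. Hence some fixed collection of lists contains a good one with probability $1-o(1)$ over $S$. Let $\mathcal H$ consist of their classifiers and the constant classifier $(1/2,1/2)$. This gives
$$L_{\rm size}(R+\eta)\le\Lambda(R,D+\eta)+4\eta .$$

*Mutual information.* The value $\breve\Lambda(R,D+\eta)$ is approached by mixing two rates with mean $R$. Choose between the corresponding families with an independent coin, and output the best member of the chosen family. Then $I(S;h)\le I(S;h\mid\text{coin})\le(R+\eta)nd$, and the expected loss is the same mixture of the two losses. ∎

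## 4. Examples: Evaluating the Bound

### 4.1 Bit-flip attacks

Let both classes be uniform on $\{0,1\}^d$, and let the smaller class have limiting fraction $\pi\in(0,1/2]$. Examples conflict if they differ in at most $Dd$ positions, as happens when the adversary may flip $Dd/2$ bits. For $D<1/2$, Hoeffding's inequality shows that the conflict graph of the sample has no edges with high probability. The bound for unrestricted classifiers is then zero.

Let $H$ be the binary entropy function, and put
$$\psi(s)=\ln2-H(\tfrac12+s)=\sum_{i\ge1}\frac{(2s)^{2i}}{2i(2i-1)},\qquad\Phi(a,b)=\inf_{0<t<1}\big(a\ell(t)+b\ell(1-t)\big).$$

**Lemma 4.** *If $s$ and $t$ are independent, have mean zero, and take finitely many values in $[-\frac12,\frac12]$, then $\psi(\mathbb E|s-t|)\le\mathbb E\psi(s)+\mathbb E\psi(t)$.*

The proof is in Appendix B.

**Theorem 3.** *Let $0<D<1/2$, $R>0$ and $\theta=\min\{\pi,R/\psi(D)\}$. Then $L_{\rm size}(R)\to\Phi(\pi-\theta,1-\pi)$. In particular, the optimal cross-entropy and 0–1 losses tend respectively to*
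$$(1-\theta)\,H\!\Big(\frac{\pi-\theta}{1-\theta}\Big)\qquad\text{and}\qquad\pi-\theta .$$

*Proof.* By Theorem 2, it suffices to evaluate $\Lambda_1$. A summary is determined by its mean-zero bias $s=\beta(1)-\frac12$. Its rate is $\mathbb E\psi(s)$, and the transport cost between biases $s$ and $t$ is $|s-t|$.

For the upper bound, take $\theta'<\theta$ and $D'>D$ with $\theta'\psi(D')\le R$. Give weight $\theta'$ of the smaller class the bias $\pm D'$, and give everything else bias 0. The first vertex is isolated, so the loss is at most $\Phi(\pi-\theta',1-\pi)$. Let $\theta'\to\theta$.

For the lower bound, we may assume $\theta<\pi$. Lemma 4 and Jensen's inequality give $r_v+r_{v'}\ge\psi(D)$ for every non-adjacent pair with opposite labels. Thus $(r_v/\psi(D))_v$ is a fractional vertex cover of the bipartite graph of non-edges, with weight at most $\theta$. Bipartite vertex cover is integral, so there is an actual cover of weight at most $\theta$.

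The vertices outside this cover form a complete bipartite conflict graph. The loss is therefore at least $\Phi(\pi-\theta_1,1-\pi-\theta_2)$ for some $\theta_1,\theta_2\ge0$ with $\theta_1+\theta_2\le\theta$. Since $\Phi$ is nondecreasing, symmetric and concave, this is smallest at $\theta_1=\theta$, $\theta_2=0$. ∎

For example, take balanced classes and an adversary who flips 10% of the bits. The threshold for vanishing loss is about $0.059\,nd$ bits. At half that size, the optimal cross-entropy is about $0.477$, although the sample has no conflicts.

### 4.2 Storing both classes

In Theorem 3 it suffices to describe one class. In general this is far from optimal.

Let $K$ and $d$ be even. The letters are the elements of $\{1,\dots,K\}$ and its subsets of size $K/2$. Two letters cost 1 if one is an element of the other, and 0 otherwise. Positive examples have independent uniform elements in odd positions and independent uniform subsets in even positions. Negative examples have the reverse pattern. Take $D=3/8$.

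If both classes reveal their elements, then $\delta=1/2$. So rate $\frac12\ln K$ gives zero loss in (3).

Now suppose that one class has constant summaries. Let $b$ be a posterior for a subset $Y$ of the other class, whose prior $p$ is uniform. Drawing an element uniformly outside $Y$ costs nothing. The total variation distance of this element from uniform is
$$\frac1K\sum_{a=1}^K\Big|b(a\in Y)-\tfrac12\Big|\le\sqrt{\frac{\mathrm{KL}(b\|p)+\ln(K+1)}{2K}} .$$
The inequality uses Pinsker's inequality, superadditivity of relative entropy, and $\binom K{K/2}\ge2^K/(K+1)$. The other positions have mean transport cost at most $1/2$. A vertex of rate $r$ therefore has
$$\delta\le\frac14+\frac12\sqrt{\frac{2r+\ln(K+1)}{2K}} .$$
To have $\delta>D$, it needs $r>K/16-\frac12\ln(K+1)$. This is exponentially larger than $\frac12\ln K$.

## 5. Related Work

**Limits for unrestricted classifiers.** Bhagoji, Cullina and Mittal (2019) and Pydi and Jog (2020) express the optimal adversarial 0–1 loss through optimal transport. The cross-entropy program is due to Bhagoji et al. (2021). Dai et al. (2023) and García Trillos and García Trillos (2025) treat several classes. These characterizations do not account for model size.

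**Model size and robustness.** Bubeck and Sellke (2021) use isoperimetry to show that smooth interpolation of noisy data needs about $nd$ parameters, up to logarithmic factors. Von Berg et al. (2026) extend this approach to discontinuous classifiers. Li et al. (2022) and Kim, Moon and Yun (2025) bound the number of ReLU parameters needed for worst-case robust memorization. These works give orders of growth. Theorem 1 determines the loss as a function of the source, the adversary and the number of bits. Brown et al. (2021) use mutual information to measure the memorization needed for accurate prediction without an adversary.

**Compression for similarity search.** Ahlswede, Yang and Zhang (1997) and Ingber and Weissman (2013) find the rate needed to certify that a compressed sequence is far from an independent, uncompressed query. Ingber, Courtade and Weissman (2015) treat the quadratic Gaussian case. The use of mutual information together with the transport cost of a posterior comes from this line of work. Its identification rate is the case of our separation condition in which one side has a constant summary. Section 4.2 shows that this rate does not answer our question.

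**Transport inequalities.** Coupling one coordinate at a time is Marton's method (1996). Reversing one of the orders in Lemma 2 is inspired by the time-reversed martingales of Courtade, Fathi and Mikulincer (2024), who use them to prove the symmetrized Gaussian transport inequality of Fathi (2018). The codebook in Section 3 is the standard covering argument of rate–distortion theory.

## 6. Discussion

For the sources considered here, the robust training loss of a bounded model is governed by the conflicts that remain after the data are compressed. A gap from the ordinary conflict graph bound can therefore persist under perfect optimization and the best architecture of the given size.

The results are asymptotic and concern training loss with two classes. Size is counted in bits, so the size bound does not constrain parameters of unlimited precision. The optimal construction is not claimed to be computationally efficient.

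Two questions remain. With three or more classes, the orders in Lemma 2 cannot be pairwise opposite, so another argument is needed. For sources whose dependence survives both blocking and splitting into $o(n)$ components, the term $\gamma$ separates our bounds. We do not know whether compressing examples separately is still optimal there.

## References

- Ahlswede, R., Yang, E.-h., and Zhang, Z. Identification via compressed data. *IEEE Trans. Inf. Theory*, 1997.
- Bhagoji, A. N., Cullina, D., and Mittal, P. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.
- Bhagoji, A. N., Cullina, D., Sehwag, V., and Mittal, P. Lower bounds on cross-entropy loss in the presence of test-time adversaries. arXiv:2104.08382, 2021.
- Brown, G., Bun, M., Feldman, V., Smith, A., and Talwar, K. When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*, 2021.
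- Bubeck, S. and Sellke, M. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.
- Courtade, T. A., Fathi, M., and Mikulincer, D. Stochastic proof of the sharp symmetrized Talagrand inequality. arXiv:2407.09465, 2024.
- Dai, S., et al. Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker. arXiv:2302.10722, 2023.
- Fathi, M. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. arXiv:1806.06389, 2018.
- García Trillos, C. A. and García Trillos, N. Lower bounds on adversarial robustness for multiclass classification with general loss functions. arXiv:2510.01969, 2025.
- Ingber, A., Courtade, T., and Weissman, T. Compression for quadratic similarity queries. *IEEE Trans. Inf. Theory*, 2015.
- Ingber, A. and Weissman, T. The minimal compression rate for similarity identification. arXiv:1312.2063, 2013.
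- Kim, Y., Moon, C., and Yun, C. The cost of robustness: tighter bounds on parameter complexity for robust memorization in ReLU nets. *NeurIPS*, 2025.
- Körner, J. Coding of an information source having ambiguous alphabet and the entropy of graphs. *6th Prague Conference on Information Theory*, 1973.
- Li, B., Jin, J., Zhong, H., Hopcroft, J., and Wang, L. Why robust generalization in deep learning is difficult: perspective of expressive power. *NeurIPS*, 2022.
- Marton, K. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.*, 1996.
- McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- Paulin, D. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.*, 2015.
- Pydi, M. S. and Jog, V. Adversarial risk via optimal transport and optimal couplings. *ICML*, 2020.
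- von Berg, J., Fono, A., Datres, M., Maskey, S., and Kutyniok, G. The price of robustness: stable classifiers need overparameterization. arXiv:2603.02806, 2026.

## A. Proof of Theorem 2

**Continuity.** We first show that there is a function $\omega$, independent of $m$ and tending to 0 as $\eta\to0$, such that for all $R'\ge R$ and all small $\eta$,
$$\Lambda_m(R'-\eta,D+\eta)\le\Lambda_m(R'+\eta,D-\eta)+\omega(\eta). \tag{9}$$
Put
$$\Delta=\min_{j,j'}|D-\bar D_{jj'}|,\qquad\tau=\frac{3\eta}\Delta,\qquad\sigma=\frac{2\eta+\tau\ln|\mathcal A|}R,$$
and take $\eta$ small enough that $\tau,\sigma<1$. Start with a feasible point at $(R'+\eta,D-\eta)$, and round it by Lemma 1 with tolerance $\zeta$.

Add a time-sharing index of weight $\tau$ at which every vertex reveals its whole block. The independent coupling shows that $\delta_{vv'}\le\bar D_{j(v)j(v')}$. A pair with $\delta_{vv'}>D-\eta$ must therefore have $\bar D_{j(v)j(v')}\ge D+\Delta$. Its new separation exceeds
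$$(1-\tau)(D-\eta)+\tau(D+\Delta)>D+\eta .$$
The rate is now at most $R'+\eta+\tau\ln|\mathcal A|$.

Next, move a fraction $\sigma$ of every weight to new vertices with constant summaries and $q=g_0$. These vertices violate no constraint, because all values of $q$ are at most $1-g_0$. The rate falls to at most $R'-\eta$. In total, the loss has risen by at most $\zeta+\sigma\ell(g_0)$, where $g_0$ depends only on $\zeta$. Minimizing over $\zeta$ proves (9).

**Reduction to Theorem 1.** Fix $m$. Treat consecutive blocks of $m$ letters as single letters, and pad the last block with a fixed letter whose positions carry no cost. Condition (1) persists with a different $\kappa$. Per original letter, the dependence term of the blocked instance tends to $\gamma_m$. The last block changes rates, separations and the threshold by $o(1)$. Replacing the component fractions by their limits rescales the weights by $1+o(1)$.

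Up to these changes, a scheme for the blocked instance is a time-shared scheme with uniform weights. Conversely, a fixed time-shared scheme is approximated by allotting blocks to its indices in proportion to their weights. Theorem 1 therefore gives, for every small $\eta>0$,
$$\begin{aligned}\Lambda_m(R+\gamma_m+\eta,D-\eta)-\eta&\le\liminf L_{\rm size}(R)\\&\le\limsup L_{\rm size}(R)\le\Lambda_m(R-\eta,D+\eta)+\eta .\end{aligned}$$

Let $\eta\to0$. By (9) and monotonicity, the outer terms tend to $\Lambda_m(R+\gamma_m,D)$ and $\Lambda_m(R,D)$. For large $m$, (9) shows that these differ by at most $\omega(\gamma_m)$, which tends to 0. Hence the limit exists, and both bounds converge to it. For i.i.d. letters, $\gamma_1=0$. ∎

## B. Proof of Lemma 4

The power series of $\psi$ has nonnegative coefficients, so it suffices to prove, for all $\lambda\ge2$, that
$$(\mathbb E|s-t|)^\lambda\le\mathbb E|s|^\lambda+\mathbb E|t|^\lambda. \tag{10}$$
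Letting $\lambda\to\infty$ also shows that $\mathbb E|s-t|\le1/2$, so this value lies in the domain of $\psi$.

Every finitely supported mean-zero law is a mixture of mean-zero laws on at most two points. By Jensen's inequality, we may assume that $s$ and $t$ have such laws.

Suppose first that the values of $t$ lie between those of $s$. Then $\mathbb E|s-t|=\mathbb E[\operatorname{sgn}(s)(s-t)]=\mathbb E|s|$, and (10) follows. The same argument applies with $s$ and $t$ exchanged.

Otherwise, after exchanging them if necessary, $s>t$ holds exactly when $s>0$ and $t<0$. Put $a=\Pr[s>0]$ and $b=\Pr[t<0]$. Then
$$\mathbb E|s-t|=2\,\mathbb E(s-t)_+=b\,\mathbb E|s|+a\,\mathbb E|t|.$$
Replacing $(s,t)$ by $(-t,-s)$ exchanges $a$ and $b$, so assume $a\ge b$. If $a\le1/2$, the right side is at most $\max\{\mathbb E|s|,\mathbb E|t|\}$, and (10) follows.

If $a>1/2$, put $\alpha=-2b\,\mathbf 1\{s<0\}$ and $\alpha'=1-2a\,\mathbf 1\{t<0\}$. Then $\mathbb E|s-t|=\mathbb E[\alpha s]+\mathbb E[\alpha't]$, and
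$$\mathbb E|\alpha|+\mathbb E|\alpha'|=2b(1-a)+(1-b)+b(2a-1)=1,$$
$$\mathbb E\alpha^2+\mathbb E\alpha'^2=1-4b(1-a)(a-b)\le1 .$$
The function $u\mapsto\mathbb E|\alpha|^u+\mathbb E|\alpha'|^u$ is convex, so it is at most 1 on $[1,2]$. Hölder's inequality with exponents $\lambda/(\lambda-1)$ and $\lambda$, applied on the disjoint union of the two probability spaces, gives (10). ∎
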